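\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\QQ{\mathbb{Q}}
\def\ZZ{\mathbb{Z}}
\def\KK{\mathbb{K}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\ge{\geqslant}
\def\le{\leqslant}

\title[The binary sum form equation]{The binary sum form equation and the normalized entropies of degree $\alpha$, without regularity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The functional equation
\begin{multline*}
f(pq)+f(p(1-q))+f((1-p)q)+f((1-p)(1-q))\\
=H(p)+H(q)+\lambda H(p)H(q),
\end{multline*}
where $H(p)=f(p)+f(1-p)$ and $\lambda\neq0$, is the case $n=m=2$ of the sum form equation for entropies of degree $\alpha$. It is the one case left open by the work of Losonczi and Maksa. With no regularity assumption, we find all real solutions for which $H$ is nonzero at some rational point of $(0,1)$, up to summands which change neither $H$ nor the left hand side. This includes all solutions normalized by $H(1/2)=1$. Either $\lambda H(p)=M(p)+M(1-p)-1$ with $M$ multiplicative, or $H$ belongs to one of three explicit families of polynomials of degree at most four. An example shows that the condition at a rational point cannot be omitted.
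\end{abstract}

\maketitle

\section{Introduction}

Write $I=[0,1]$ and $I_0=(0,1)$, and let $\Gamma_n$ be the set of probability distributions $(p_1,\ldots,p_n)$. A mapping $A$ is additive if $A(x+y)=A(x)+A(y)$. By a multiplicative function we mean a mapping $M:(0,\infty)\to(0,\infty)$ with $M(xy)=M(x)M(y)$.

For $\alpha\neq1$ and $\lambda=2^{1-\alpha}-1$, the entropy of degree $\alpha$ of Havrda and Charv\'at \cite{HC} is $\lambda^{-1}(\sum_i p_i^\alpha-1)$. It has the form $\sum_if(p_i)$, and its behaviour on independent experiments is expressed by the functional equation (see \cite{BN})
\[
\sum_{i=1}^n\sum_{j=1}^m f(p_iq_j)=\sum_{i=1}^n f(p_i)+\sum_{j=1}^m f(q_j)+\lambda\sum_{i=1}^n f(p_i)\sum_{j=1}^m f(q_j)
\tag{1.1}
\]
on $\Gamma_n\times\Gamma_m$. For $\lambda\ne0$ and fixed $n\ge3$, $m\ge2$, the general solution of (1.1) is due to Losonczi and Maksa \cite{LM} and Maksa \cite{Ma}. For $n,m\ge3$, Nath and Singh \cite{NS} solved the equation in which each $f(q_j)$ is replaced by a separate unknown function $k_j(q_j)$. The basic tool in this theory is the following fact: if $n\ge 3$ and $\sum_i\psi(p_i)$ is constant on $\Gamma_n$, then $\psi$ is additive up to a constant. This fails for $n=2$.

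We are concerned with the remaining case $n=m=2$. For a real function $g$, put $G(x)=g(x)+g(1-x)$ and
\[
\Sigma g(x,y)=g(xy)+g(x(1-y))+g((1-x)y)+g((1-x)(1-y)).
\]
The usual substitution $g(x)=x+\lambda f(x)$ turns this case of (1.1) into
\[
\Sigma g(x,y)=G(x)\,G(y),
\tag{1.2}
\]
and the entropy $H(p)=f(p)+f(1-p)$ equals $(G(p)-1)/\lambda$. Measurable solutions for $n=m=2$ were studied by Dar\'oczy and J\'arai \cite{DJ} when $\lambda=0$, and by Losonczi \cite{L1} when $\lambda\neq0$; see also \cite{L2}. To solve (1.2) without regularity is Open Problem~3 in the survey of Gselmann and Maksa \cite{GM}.

Call $N:I_0\to\RR$ a \emph{null function} if $N(x)+N(1-x)=0$ and $\Sigma N(x,y)=0$ for all $x,y\in I_0$. Additive functions vanishing at $1$ are examples. Adding a null function to $g$ changes neither side of (1.2), and two solutions with the same $G$ differ by a null function. So the problem of finding the entropies is that of solving (1.2) modulo null functions. We do this under the single assumption
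\[
G(r)\neq1\quad\text{for some rational } r\in I_0 .
\tag{1.3}
\]
The standard normalization $H(1/2)=1$ implies (1.3).

To describe the answer, put
\begin{gather*}
\psi_0(x)=\tfrac12(1-2x),\qquad \psi_2(x)=\tfrac16x(1-x)(1-2x),\\
\psi_4(x)=\tfrac1{30}x(1-x)(1-2x)(1-3x)(2-3x),
\end{gather*}
and, for $D\in\{0,2,4\}$ and $\nu\in\RR$,
\[
P_{D,\nu}(x)=\nu x^D+(1-\nu)x^{D+1}-\nu(1-\nu)\psi_D(x).
\tag{1.4}
\]
Our main result, Theorem 3, says that a solution of (1.2) on $I_0$ which satisfies (1.3) is, up to a null function, either a multiplicative function or one of the polynomials (1.4). The polynomials belong to the measurable theory and no novelty is claimed for them. What is new is that the list is complete without measurability. As a consequence, Theorem 4 lists all normalized binary entropies of degree $\alpha\neq1$.

We do not parametrize the null functions, nor the solutions whose entropy vanishes at every rational probability. In these two respects the problem of \cite{GM} remains open. Remark 2 shows that both classes contain functions with no counterpart for $n\ge3$.

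The proof starts from the more general equation
\[
\Sigma g(x,y)=u(x)\,v(y).
\tag{1.5}
\]
In Section 3 we eliminate unknowns from (1.5) over a ring of translation operators. This will show that a solution of (1.2) either comes from a multiplicative mapping or satisfies linear difference equations with arbitrarily small steps. A solution of the second kind extends to the real line, and is treated in Section 4. Sections 5 and 6 contain the main theorems.

\section{Some preliminary results}

Let $T_h\phi(x)=\phi(x+h)$ and $\Delta_h=T_h-1$. A mapping $\phi$ from $\RR$ to a real vector space is a \emph{generalized polynomial} if, for some $n$, $\Delta_{h_1}\cdots\Delta_{h_n}\phi=0$ for all $h_1,\ldots,h_n$. A \emph{form of degree $j$} is the diagonal of a symmetric $j$-additive mapping.

\begin{result}[see \cite{Ku}, \cite{Sz2}]
The generalized polynomials are exactly the finite sums of forms, and the form of each degree in such a sum is unique.
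\end{result}

Thus, on a finite dimensional $\QQ$-subspace of $\RR$, a generalized polynomial is an ordinary polynomial in the coordinates. In particular, a product of two nonzero real generalized polynomials is nonzero. We also use the classical fact \cite{Ku} that an additive function bounded on one side on a set of positive measure is linear. It implies that an additive $A:\RR\to\RR$ with $A(1)=1$ and $A(x^2)=A(x)^2$ is the identity.

\begin{result}
There is a linear projection of the space of all real functions on $\ZZ^r$ onto the space of polynomials which commutes with translations.
\end{result}

Indeed, the space of all functions is $\operatorname{Hom}_\RR(\RR[\ZZ^r],\RR)$, an injective module over the Noetherian ring $\RR[\ZZ^r]$. The polynomials are the elements killed by a power of the augmentation ideal. Over a Noetherian ring, the elements of an injective module killed by some power of a given ideal form an injective module \cite[Lemma III.3.2]{Ha}. Hence the polynomials are a direct summand.

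A \emph{difference operator} is a finite sum $\rho=\sum c_kT_{h_k}$ with nonzero real $c_k$ and distinct $h_k$. Its \emph{width} is $\max|h_k|$. These operators form an integral domain. We call a real function $\phi$ on an open interval $J$ \emph{recurrent} if, for every compact interval $K\subset J$, there are nonzero difference operators $\rho$ of arbitrarily small width with $\rho\phi=0$ on $K$. Constants are recurrent. Recurrence is preserved by linear combinations, restrictions and affine changes of variable.

\begin{lemma}
A recurrent function which vanishes on an open subinterval vanishes identically. Every recurrent function on $J$ extends to a recurrent function on $\RR$ which is annihilated on all of $\RR$ by a nonzero difference operator.
\end{lemma}

\begin{proof}
Solve $\rho\phi=0$ for the term with the largest, or the smallest, shift. We see that the values of $\phi$ on an interval longer than twice the width determine its values to the right and to the left, as far as the equation holds. This proves the first assertion.

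Fix a compact interval $K_0\subset J$ of length $l>0$. Suppose that $K_0\subset K\subset J$, and that $\rho\phi=0$ on $K$, where $\rho\ne0$ has width less than $l/10$. The same recursion produces a function on $\RR$, annihilated by $\rho$, which agrees with $\phi$ on $K$ except possibly within one width of the end points. Two functions obtained in this way are annihilated by a common nonzero operator of width less than $l/5$, and they agree on an interval of length $4l/5$. So they all coincide, and give the required extension.
\end{proof}

The next lemma is a local form of a well known one (see \cite{Sz1}), with the same proof.

\begin{lemma}
Let $h_0,\ldots,h_n$ be distinct, and let $\sum_{k=0}^n\phi_k(x+h_ks)=0$ for all real $x$ and all $s$ in an open interval. Then $\phi_0$ is a generalized polynomial.
\end{lemma}

\begin{proof}
Replace $(x,s)$ by $(x-h_n\eta,s+\eta)$, with $\eta$ small, and subtract. The last term disappears and $\phi_k$ is replaced by $\Delta_{(h_k-h_n)\eta}\phi_k$. After $n$ steps, $\Delta_{\eta_1}\cdots\Delta_{\eta_n}\phi_0=0$ for all sufficiently small $\eta_i$. As $\Delta_\eta$ divides $\Delta_{j\eta}$ for every integer $j$, this holds for all $\eta_i$.
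\end{proof}

\begin{lemma}
Let $\sigma,\tau_1,\ldots,\tau_{10}$ be indeterminates and let $R$ be the ring $\QQ(\tau_1,\ldots,\tau_{10})[\sigma,\sigma^{-1}]$. The submodule of $R^4$ generated by
\[
(1,\ \sigma^j,\ \tau_j,\ \tau_j\sigma^j),\qquad j=1,\ldots,10,
\tag{2.1}
\]
contains $(1,\sigma^k,0,0)$ and $(0,0,1,\sigma^k)$ for every $k\ge1$.
\end{lemma}

\begin{proof}
All these vectors lie in the free module with basis $(1,1,0,0)$, $(0,\sigma-1,0,0)$, $(0,0,1,1)$, $(0,0,0,\sigma-1)$. In this basis (2.1) has coordinates $(1,s_j,\tau_j,\tau_js_j)$, where $s_j=1+\sigma+\cdots+\sigma^{j-1}$. Suppose that the vectors (2.1) do not generate this module. Then some residue field of $R$ contains elements $p,q,p',q'$, one of them equal to $1$, such that
\[
p+qs_j+\tau_j(p'+q's_j)=0,\qquad j=1,\ldots,10 .
\]
In that field $s_{j+1}-s_j=\sigma^j\neq0$. So $p'=q'=0$ would give $p=q=0$. Hence $(p',q')\neq(0,0)$, and $p'+q's_j$ does not vanish for two consecutive $j$. At least five of the $\tau_j$ therefore lie in $\QQ(\sigma,p,q,p',q')$. This field has transcendence degree at most four, a contradiction.
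\end{proof}

\begin{lemma}
Let $\KK$ be a field containing $\RR$ and let $M:(0,\infty)\to\KK\setminus\{0\}$ satisfy $M(xy)=M(x)M(y)$. Suppose that $G(x)=M(x)+M(1-x)$ is real on $I_0$ and satisfies \emph{(1.3)}. Then all values of $M$ are positive real numbers.
\end{lemma}

\begin{proof}
For $a,b>0$, the element $M(a)+M(b)$ is a real multiple of $M(a+b)$. Hence $M(2)$ is real, and if $M(n+1)$ is real, so is $M(n)$. Descending from the powers of $2$, we find that $M$ is real at all positive rationals.

Suppose that $M(x)\notin\RR$, and let $q,r>0$ be rational. Then $M(x)+M(q)=c_qM(x+q)$ with a real $c_q\ne0$. Also $M(x+q)+M(r)$ is a real multiple of $M(x+q+r)$, hence of $M(x)+M(q+r)$. Since $1$ and $M(x)$ are linearly independent over $\RR$,
\[
M(q+r)=M(q)+c_qM(r).
\]
Taking $r=q$ shows that $c_q=c:=M(2)-1$. Computing $M(3)$ in two ways gives $c^2=c$, so $c=1$. Thus $M(q)=q$ for rational $q$, contrary to (1.3). So $M$ is real, and $M(x)=M(\sqrt x)^2>0$.
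\end{proof}

\section{The functional equation (1.5)}

The following theorem replaces the reduction to additive functions which is available for $n\ge3$.

\begin{theorem}
Let $g,u,v:I_0\to\RR$ satisfy \emph{(1.5)} for all $x,y\in I_0$, and put $A_y(x)=g(xy)+g(x(1-y))$.

\emph{(i)} For all $y,z\in I_0$, the function $v(z)A_y-v(y)A_z$ is recurrent on $I_0$.

\emph{(ii)} If $u$ is recurrent on $I_0$, then so is $g$.
\end{theorem}

\begin{proof}
Fix $y,z\in I_0$, and let $\varepsilon>0$ be transcendental and sufficiently small. For $j=1,\ldots,21$ put
\[
t_j=1+j\varepsilon,\qquad \tau_j=T_{1-1/t_j},\qquad u_j(x)=u(t_jx).
\]
The numbers $1-1/t_j$ are rational functions of $\varepsilon$ with distinct poles, so they are linearly independent over $\QQ$. Hence the operators $\tau_j$ are algebraically independent over $\RR$.

Every polynomial in the $\tau_j$ used below has degree bounded by an absolute constant, although its coefficients may depend on $\varepsilon$. Consequently, for an absolute constant $C$, these polynomials have width at most $C\varepsilon$, and the identities below hold on $(C\varepsilon,1-C\varepsilon)$.

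Let $\xi_a(x)=g(ax)$ and $\eta_a(x)=g(a(1-x))$. Equation (1.5) at the point $(t_jx,a/t_j)$ reads
\[
\xi_a+\xi_{t_j-a}+\tau_j(\eta_a+\eta_{t_j-a})=v(a/t_j)\,u_j .
\tag{3.1}
\]
Take the relations given by Lemma 3 for $k\le21$, and let $\Theta\in\QQ[\tau_1,\ldots,\tau_{10}]$ be a nonzero common denominator of their coefficients. Fix $k\le 21$ and put $a=yt_k$. Associate functions with vectors, linearly over $\QQ[\tau_1,\ldots,\tau_{10}]$, by sending $\sigma^i$ in the first, second, third and fourth place to
\[
\xi_{a-i\varepsilon},\qquad \xi_{1-a+i\varepsilon},\qquad \eta_{a-i\varepsilon},\qquad \eta_{1-a+i\varepsilon}
\]
respectively. Only boundedly many $i$ occur, so all subscripts lie in $I_0$. The vector (2.1) multiplied by $\sigma^i$ is sent to the left hand side of (3.1), with $a-i\varepsilon$ in place of $a$. This is a real multiple of $u_j$. Hence both of the functions
\[
\Theta\bigl[A_y(t_kx)\bigr],\qquad \Theta\bigl[A_y(t_k(1-x))\bigr]
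\tag{3.2}
\]
have the form $\sum_{j=1}^{10}R_ju_j$, with $R_j\in\RR[\tau_1,\ldots,\tau_{10}]$ of bounded degree. The same is true with $z$ in place of $y$.

(i) Put $\phi=v(z)A_y-v(y)A_z$ and $\mathbf u=(u_1,\ldots,u_{10})$. By (3.2), for $k=11,\ldots,21$ there are vectors $\mathbf a_k,\mathbf b_k\in\RR[\tau_1,\ldots,\tau_{10}]^{10}$ of bounded degree with
\[
\Theta\bigl[\phi(t_kx)\bigr]=\mathbf a_k\cdot\mathbf u,\qquad
\Theta\bigl[\phi(t_k(1-x))\bigr]=\mathbf b_k\cdot\mathbf u .
\]
Equation (1.5) gives $\phi(x)+\phi(1-x)=0$. So $\mathbf c_k=\mathbf a_k+\tau_k\mathbf b_k$ satisfies $\mathbf c_k\cdot\mathbf u=0$.

The eleven vectors $\mathbf c_k$ are linearly dependent over $\RR(\tau_1,\ldots,\tau_{21})$. Let $\mathbf c_k$ be the first which lies in the span of its predecessors. The predecessors, as well as $\mathbf a_k$ and $\mathbf b_k$, have entries in $F=\RR(\tau_1,\ldots,\tau_{k-1})$, and $\tau_k$ is transcendental over $F$. A linear form over $F$ which vanishes on the predecessors vanishes on $\mathbf c_k$, and hence on $\mathbf a_k$. So $\mathbf a_k$ itself lies in their span.

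By Cramer's rule, $\Theta'\mathbf a_k=\sum_{11\le j<k}\Theta_j\mathbf c_j$ with polynomials $\Theta'\neq0$ and $\Theta_j$ of bounded degree. Therefore $\Theta'\Theta[\phi(t_kx)]=0$. As $\varepsilon$ may be arbitrarily small, $\phi$ is recurrent.

(ii) If $u$ is recurrent, the first function in (3.2) is recurrent on $(C\varepsilon,1-C\varepsilon)$. As $\varepsilon$ may be arbitrarily small, $A_y$ is recurrent on $I_0$. The choice $y=1/2$ shows that $g$ is recurrent on $(0,1/2)$. For $y<1/2$, the relation $g((1-y)x)=A_y(x)-g(yx)$ then shows that $g$ is recurrent on $(0,1-y)$. Letting $y\to0$ finishes the proof.
\end{proof}

\section{The functional equation (1.2) on the real line}

Put $e_k(x)=x^k+(1-x)^k$ for $k=0,1,2,\ldots$.

\begin{theorem}
Let $g:\RR\to\RR$ satisfy \emph{(1.2)} for all real $x,y$, and let $g$ be annihilated by a nonzero difference operator. Assume \emph{(1.3)}. Then, on $I_0$, either
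\[
G(x)=M(x)+M(1-x)
\tag{4.1}
\]
with a multiplicative function $M$, or
\[
G=\nu e_D+(1-\nu)e_{D+1}
\tag{4.2}
\]
with $D\in\{0,2,4\}$ and $\nu\in\RR$.
\end{theorem}

\begin{proof}
A constant $G$ has the form (4.2) with $D=0$, so let $G$ be nonconstant. Taking $y=0$ gives $G(x)+2g(0)=G(0)G(x)$, whence
\[
g(0)=0,\qquad G(0)=G(1)=1 .
\]
Taking $y=1/2$ gives $g(x)+g(\frac12-x)=\frac12G(\frac12)G(2x)$. Add this to the same relation at $-x$. For $g^+(x)=g(x)+g(-x)$ we obtain
\[
g^+(x)=\tfrac12G(\tfrac12)\,[G(2x)+G(-2x)]-G(x+\tfrac12).
\tag{4.3}
\]
Directly from the definitions,
\[
g(x+1)-g(x)=G(x+1)-g^+(x).
\tag{4.4}
\]

\medskip
Case 1. \emph{$G$ is not a generalized polynomial.}

We show in four steps that $G=1$ on $\QQ$, so that this case does not occur.

\smallskip
\emph{Step 1: $G$ has many periods.} The function $E(x)=G((1+x)/2)$ is even, and is annihilated by some $\rho=\sum c_kT_{h_k}\neq0$. For $s\ne0$ write $E_s(x)=E(x/s)$ and $\rho_s=\sum c_kT_{sh_k}$, so that $\rho_sE_s=0$. Let
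\[
C_s=T_s+T_{-s},\qquad S_s=T_s-T_{-s}.
\]
Then $S_{2s}=S_sC_s$ and $C_{2s}=C_s^2-2$. In tensor products the first factor refers to $x$ and the second to $y$. Put
\[
\cC_s=C_s\otimes C_{1/s},\qquad \cS_s=S_s\otimes S_{1/s},\qquad U_s=E_s\otimes E_{1/s},
\]
and $\Phi_\pm(x,y)=\frac12[g(xy/4)\pm g(-xy/4)]$. At the point $(\frac{1+x/s}{2},\frac{1+sy}{2})$, the four arguments on the left of (1.2) are $ij(x+is)(y+j/s)/4$ with $i,j=\pm1$. So (1.2) becomes
\[
\cC_s\Phi_++\cS_s\Phi_-=U_s .
\]
Eliminate $\Phi_\pm$ from the equations for $s=1,b,c$. With $\cD_{b,c}=\cC_b\cS_c-\cS_b\cC_c$, this gives
\[
\cD_{b,c}U_1+\cD_{c,1}U_b+\cD_{1,b}U_c=0 .
\tag{4.5}
\]
Applying $\rho_b\rho_c\otimes1$, we get $\cD_{b,c}(\rho_b\rho_cE\otimes E)=0$. Now
\[
\cD_{s,2s}=2\,(S_s\otimes S_{1/(2s)})\,(1\otimes C_{1/s}-C_{2s}\otimes1).
\]
Use this for $s$ and for $2s$. It follows that the function
\[
S_{2s}\rho_s\rho_{2s}\rho_{4s}E\otimes S_{1/(2s)}E
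\]
is annihilated by $1\otimes C_{1/s}-C_{2s}\otimes1$ and by $1\otimes C_{1/(2s)}-C_{4s}\otimes1$. Since $C_{1/s}=C_{1/(2s)}^2-2$, it is also annihilated by $(C_{8s}-C_{2s})\otimes1$. Let $\Pi$ be the group of periods of $E$, and let
\[
\pi_s=(C_{8s}-C_{2s})S_{2s}\rho_s\rho_{2s}\rho_{4s}\neq0 .
\]
We have proved that, for each $s\neq0$, either $\pi_sE=0$ or $1/s\in\Pi$. This has the following consequence.

\smallskip
$(*)$ \emph{If $l_1,\ldots,l_n$ are nonconstant affine functions, then every open interval contains an $s$ such that all the numbers $1/l_i(s)$ lie in $\Pi$.}

\smallskip
Otherwise $\prod_i\pi_{l_i(s)}E=0$ for all $s$ in an interval. Group the terms of this product according to the coefficient of $s$ in the shift. The largest coefficient occurs in just one term, which is a nonzero multiple of a translate of $E$. By Lemma 2, $E$ would be a generalized polynomial.

\smallskip
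\emph{Step 2: a two term identity.} Given $b\ne0$, choose by $(*)$ a number $c\neq0$ with $c,\,c/b\in\Pi$. Then $\cS_cU_1=\cS_cU_b=0$ and $\cS_1U_c=\cS_bU_c=0$, and $C_c$ acts on $E$ and $E_b$ as multiplication by $2$. Hence (4.5) says that $1\otimes C_{1/c}$ annihilates $\cS_1U_b-\cS_bU_1$. The same holds with $2c$ in place of $c$. As $C_{1/(2c)}^2-C_{1/c}=2$, we conclude that $\cS_bU_1=\cS_1U_b$, that is,
\[
(S_bE)(x)\,(S_{1/b}E)(y)=(S_{1/b}E)(x/b)\,(S_bE)(by).
\tag{4.6}
\]

\smallskip
\emph{Step 3: $G$ is affine on every coset of $\ZZ$ in $\QQ$.} Fix an integer $n\ge1$. Apply $(*)$ to $ns$ and $n(2s+1)$ on the interval $(0,1/2)$, and put $p=1/s$. Then
\[
p>2,\qquad \frac pn\in\Pi,\qquad \frac{p}{n(2+p)}\in\Pi .
\]
Choose $r>0$ with $r+1/r=p$. Let $R=\ZZ[r,1/r]$, and let $\phi$ be the odd function $S_rE$. As $p\in\Pi$, we have $S_{1/r}E=-\phi$. So (4.6) gives
\[
\phi(x)\phi(y)=\phi(x/r)\phi(ry).
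\]
It follows that $\phi(ry)$ is a nonzero constant multiple of $\phi(y)$, and so the periods of $\phi$ form an $R$-module. Hence
\[
X=\{x: px\text{ is a period of }\phi\}
\]
is an $R$-module containing $1/n$ and $1/(n(2+p))$. For $x\in X$ we have $\phi(x/r)=\phi(px-rx)=-\phi(rx)$, and therefore $\phi(x)^2=-\phi(rx)^2$. Since $\phi$ is real, it vanishes on $X$. As $R\subset X$, this means that
\[
E(x+2r)=E(x+2/r)=E(x)\qquad(x\in X).
\tag{4.7}
\]

Put $b=1+r$ and $b'=1+1/r$. Then $bb'=2+p$ and $1/b+1/b'=1$. The module $Y=n^{-1}R$ satisfies $Y\subset X$ and $Y/b\subset X$. Suppose first that $S_{1/b}E$ is not identically zero. By (4.6), $(S_bE)(x)$ is then a constant multiple of
\[
E((x+1)/b)-E((x-1)/b).
\]
By (4.7), for $x\in Y$ this expression is unchanged when $x$ is increased by $2b/r=2+2/r$. Also by (4.7), $S_bE$ has period $2/r$ on $Y$. So it has period $2$ on $Y$. But $(S_bE)(q+r)=(S_1E)(q)$ for $q\in n^{-1}\ZZ$, again by (4.7). Thus $S_1E$ has period $2$ on $n^{-1}\ZZ$.

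If $S_{1/b'}E$ is not identically zero, the same conclusion follows on exchanging $r$ and $1/r$. If both $S_{1/b}E$ and $S_{1/b'}E$ vanish, then $2=2/b+2/b'\in\Pi$, and $S_1E=0$. Since $n$ was arbitrary, $\Delta_1^2G=0$ on $\QQ$.

\smallskip
\emph{Step 4: $G=1$ on $\QQ$.} By Step 3 and the symmetry $G(x)=G(1-x)$, the function $G$ is constant on $\ZZ$ and on $\frac12+\ZZ$. By (4.3) and (4.4), the function $\gamma(x)=g(x)-x$ vanishes on $\ZZ$ and is a polynomial on each coset of $\ZZ$ in $\QQ$.

Fix a rational $q$ with denominator $n$, and let $\gamma_\pm$ be the polynomials which represent $\gamma$ on $\pm q+\ZZ$. For $x\in q+\ZZ$ and $y\in1+n\ZZ$, equation (1.2) reads
\[
\gamma_+(xy)+\gamma_-((1-x)y)=\gamma_+(x)+\gamma_-(1-x).
\]
This is therefore a polynomial identity. Putting $y=0$ shows that its right hand side is constant. Its left hand side then shows that $\gamma_+$ and $\gamma_-$ are constant. So $\gamma$ has period $1$ on $\QQ$, and $G=1+g^+$ there. Finally, (1.2) with $y=2$ becomes $g^+(2x)+g^+(x)=g^+(x)$ for rational $x$. Hence $G=1$ on $\QQ$, contrary to (1.3).

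\medskip
Case 2. \emph{$G$ is a generalized polynomial.}

Let $D>0$ be its degree and $Q$ its form of degree $D$. Since $G(x)=G(1-x)$, the number $D$ is even. By (4.3), $g^+$ is a generalized polynomial of degree at most $D$, and its form of degree $D$ is $\nu Q$, where $\nu=2^DG(\frac12)-1$. The function $g$ itself need not be a generalized polynomial.

Let $[z]$ be the operator $\phi(x)\mapsto\phi(zx)$ on the real span of the functions $Q(ax)$, $a\in\RR$. These operators span a commutative real algebra $\cA$, in which
\[
[z][z']=[zz'],\qquad [0]=0,\qquad [\pm1]=1 .
\]
We regard $\RR$ as a subalgebra of $\cA$. An element of $\cA$ which annihilates $Q$ is zero, and $z\mapsto[z]$ is an $\cA$-valued form of degree $D$. For rational $k$ write
\[
[1+kh]=1+k\theta_h+k^2\omega_h+\cdots,\qquad G(1+kh)=1+kL(h)+\cdots,
\]
and put $\mu(h)=L(h)-\theta_h$. The mappings $\theta$, $L$, $\mu$ are additive, and $\theta_1=D$. From $[1+kh][1-kh]=[1-k^2h^2]$ we get $2\omega_h=\theta_h^2-\theta_{h^2}$. We claim that
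\[
G(1+z)=[1+z]\,(1+\mu(z))+[z]\,(\nu-\mu(z))\qquad(z\in\RR).
\tag{4.8}
\]

To prove this, let $g_a(x)=g(ax)$ and $t=a-b\neq0$. Equation (1.2) at $(tx,a/t)$ can be written as
\[
(1-T_{-1/t})(g_a-g_b)(x)=G(a/t)G(tx)-g^+(ax-a/t)-g^+(bx).
\tag{4.9}
\]
The right hand side has degree at most $D$, and its form of degree $D$ is $W(a,b)Q$, where
\[
W(a,b)=G(a/t)[t]-\nu[a]-\nu[b].
\]
Fix $z\neq0,-1$, a nonzero integer $k$ with $1+kz\ne0$, and a real $x_0$. For $i,j\in\{0,1\}$ put $p_i=i+z$ and $q_j=j+kz$. Then
\[
\frac1{p_i}-\frac k{q_j}=\frac{j-ki}{p_iq_j}.
\tag{4.10}
\]
The numbers $x_0$, $1/p_i$, $1/q_j$, $1/(p_iq_j)$ generate a free abelian group $\Lambda$ of finite rank. Let $R_a$ be the polynomial on $\Lambda$ obtained from the restriction of $g_a$ by the projection of Result 2. Note that $R_0=0$.

If $1/t\in\Lambda$, then (4.9) remains true on $\Lambda$ with $R_a-R_b$ in place of $g_a-g_b$. On polynomials, $1-T_{-h}=(1-\frac12\partial_h+\cdots)\partial_h$, where $\partial_h$ is the directional derivative. The factor in parentheses preserves the degree and the leading form. So the homogeneous part of degree $D$ of $\partial_{1/t}(R_a-R_b)$ is the restriction of $W(a,b)Q$ to $\Lambda$.

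Differentiate $R_{p_iq_j}$ in the direction (4.10), multiply by $(-1)^{i+j}$, sum over $i$ and $j$, and take the parts of degree $D$. As $x_0$ is arbitrary, we obtain the following identity in $\cA$:
\begin{multline*}
\sum_i(-1)^{i+1}W(p_iq_1,p_iq_0)-k\sum_j(-1)^{j+1}W(p_1q_j,p_0q_j)\\
=(1-\nu)\sum_{i,j}(-1)^{i+j}(j-ki)[p_iq_j].
\end{multline*}
With $\mathbf d(z)=[1+z]-[z]$ and $\mathbf n(z)=G(1+z)-[1+z]-\nu[z]$, it takes the form
\[
\mathbf d(z)\,\mathbf n(kz)=k\,\mathbf d(kz)\,\mathbf n(z).
\]
Both sides are polynomials in $k$. Since $D\ge2$, their linear terms give $\mathbf d(z)\mu(z)=\mathbf n(z)$. This is (4.8) for $z\neq0,-1$. The two excluded values follow because both sides of (4.8) are polynomials on $\QQ$.

Putting $z=-1$ in (4.8) gives $\mu(1)=1-\nu$. Let $[z]'$ denote the coefficient of $k$ in $[z+k]$. The forms of degree $D$ in (4.8) yield
\[
Q(z)=(1+\nu)[z]+\mu(z)[z]' .
\tag{4.11}
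\]
Write $Q(1+kh)=Q(1)+kQ_1(h)+k^2Q_2(h)+\cdots$. By homogeneity,
\[
[1+kh]'=D+(D-1)k\theta_h+(D-2)k^2\omega_h+\cdots .
\]
Hence (4.11) gives
\[
Q(1)=1+\nu+(1-\nu)D,\qquad Q_1(h)=DL(h)-\nu(D-2)\theta_h .
\tag{4.12}
\]

\medskip
Subcase 2.1. \emph{$\nu=0$.}

The coefficient of $k^2$ in (4.11), at $z=1+kh$, gives
\[
\frac{Q_2(h)}{D-1}=\omega_h+\mu(h)\theta_h=L(h)\theta_h-\omega_h-\theta_{h^2}.
\]
Apply these operators to $Q$ and evaluate at $1$. This sends $1$, $\theta_h$, $\omega_h$ to $D+1$, $DL(h)$, $Q_2(h)$ respectively. We find that
\[
2Q_2(h)=(D-1)\bigl(L(h)^2-L(h^2)\bigr).
\]
On the other hand, the definition of $\mu$ and the formula for $\omega_h$ give
\[
2(\omega_h+\mu(h)\theta_h)=L(h)^2-L(h^2)+\mu(h^2)-\mu(h)^2 .
\]
So $\mu(h^2)=\mu(h)^2$, and by polarization $\mu$ is a unital ring homomorphism. Now (4.8) says that $G(x)=M(x)+M(1-x)$ with $M(x)=[x]\mu(x)$. Reduce modulo a maximal ideal of $\cA$ and apply Lemma 4. This gives (4.1).

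\medskip
Subcase 2.2. \emph{$\nu\ne0$ and every $\theta_h$ is real.}

At each rational $k$ with $1+kh\neq0$, the polynomial $k\mapsto[1+kh]$ has derivative $\theta_{h/(1+kh)}[1+kh]$, a real multiple of its value. So the ratios of its coordinates are constant. Its value at $k=0$ is $1$, and hence all its values are real. Thus $M(z)=[z]$ is a real form with $M(zz')=M(z)M(z')$, and $Q=Q(1)M$. By (4.11) and (4.12),
\[
\mu(z)\,[z]'=(1-\nu)D\,M(z).
\tag{4.13}
\]
If $\nu=1$, then $\mu=0$, because $[z]'$ is a nonzero real generalized polynomial. In that case (4.8) is (4.1).

Let $\nu\neq1$, and put $A=\mu/(1-\nu)$, so that $A(1)=1$. By (4.13), the monic polynomial $P(k)=M(z+k)$ satisfies $(A(z)+k)P'(k)=DP(k)$. So $P(k)=(A(z)+k)^D$ and $M=A^D$. The relation $M(z^2)=M(z)^2$ now gives
\[
\bigl(A(z^2)-A(z)^2\bigr)\bigl(A(z^2)+A(z)^2\bigr)=0 .
\]
The second factor is nonzero at $1$, so the first vanishes identically, and $A(z)=z$. Then (4.8) becomes the formula (4.2).

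It remains to show that $D\le4$. By (4.4), $g$ agrees on $\ZZ$ with a polynomial $\sum_{k\le D+1}c_kx^k$. By (1.2), as polynomials in two variables,
\[
G\otimes G-c_De_D\otimes e_D-c_{D+1}e_{D+1}\otimes e_{D+1}=\sum_{k<D}c_k\,e_k\otimes e_k .
\]
The degree of $e_k$ is $2\lfloor k/2\rfloor$. The combinations of $e_D$ and $e_{D+1}$ of degree less than $D$ are the multiples of $e=(D+1)e_D-2e_{D+1}$, whose leading term is $\binom{D+1}3x^{D-2}$. The left hand side above is nonzero, since $\nu\neq0,1$. So it is a nonzero multiple of $e\otimes e$. Comparing the coefficients of $y^{D-2}$, we see that $e$ is a combination of $e_{D-2}$ and $e_{D-1}$. But if $D\ge6$, the four polynomials $e_{D-2},\ldots,e_{D+1}$ are congruent modulo $x^4$ to $(1-x)^{D-2},\ldots,(1-x)^{D+1}$, and these are linearly independent modulo $x^4$. Hence $D\le4$.

\medskip
Subcase 2.3. \emph{$\nu\ne0$ and some $\theta_h$ is not real.}

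We derive a contradiction. By (4.12), $D=2$. Write $Q(x)=B(x,x)$ with $B$ symmetric and biadditive. Then $B(h,1)=L(h)$ and $Q(1)=L(1)=3-\nu$. For rational $k$ we have $G(1+k)=1+(3-\nu)(k+k^2)$, so (1.3) gives $\nu\neq3$. From here on $h,k,l$ are real variables.

As $\omega_h=[h]$ and $[h]'=\theta_h$, equation (4.11) becomes
\[
Q(h)=(\nu-1)[h]+L(h)\theta_h-\theta_{h^2}.
\]
Its polarized form is
\[
(\nu-1)\theta_h\theta_k=(\nu+1)\theta_{hk}-L(h)\theta_k-L(k)\theta_h+2B(h,k),
\tag{4.14}
\]
and on applying it to $Q$ we get
\[
Q(h)Q(x)=(\nu-1)Q(hx)+2L(h)B(hx,x)-2B(h^2x,x).
\tag{4.15}
\]
Put $x=1$ in (4.15) and polarize:
\[
L(hk)=L(h)L(k)-(2-\nu)B(h,k).
\tag{4.16}
\]
Next put $x=1+k$ in (4.15), take the terms of degree one in $k$, and use (4.16). The result is $F(h,h,k)=F(h,k,h)$, where
\[
F(h,k,l)=B(hk,l)+B(h,k)L(l).
\]
By polarization, each of $F(h,k,l)$, $F(k,l,h)$, $F(l,h,k)$ is the mean of the other two. Hence $F$ is symmetric.

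Choose a linear functional $\varphi$ on $\cA$ such that $\varphi(1)=0$ and $\delta(h)=\varphi(\theta_h)$ is not identically zero. Note that $\delta(1)=0$. We shall twice use the following observation. If $Z(h,k)\delta(l)$ is symmetric in $h,k,l$, then $Z(h,k)$ is a constant multiple of $\delta(h)\delta(k)$. To see this, fix $l$ with $\delta(l)\ne0$; then $Z(h,k)\delta(l)^2=Z(l,l)\delta(h)\delta(k)$.

Multiply (4.14) by $(\nu-1)\theta_l$, reduce the products on the right by (4.14), and apply $\varphi$. With sums taken over the three cyclic permutations of $h,k,l$, this gives
\begin{align*}
(\nu-1)^2\varphi(\theta_h\theta_k\theta_l)={}&(\nu+1)^2\delta(hkl)-(\nu+1)\sum L(l)\delta(hk)\\
&+\sum L(h)L(k)\delta(l)+Z(h,k)\delta(l),
\end{align*}
where, by (4.16),
\begin{align*}
Z(h,k)&=L(h)L(k)-(\nu+1)L(hk)+2(\nu-1)B(h,k)\\
&=\nu\,[(3-\nu)B(h,k)-L(h)L(k)].
\end{align*}
All the other terms are symmetric, so the observation applies to $Z$. Put $\ell=L/(3-\nu)$. Using (4.16) once more, we obtain a real $c$ with
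\begin{align*}
B(h,k)&=(3-\nu)\,[\ell(h)\ell(k)+c\,\delta(h)\delta(k)],\\
\ell(hk)&=\ell(h)\ell(k)-(2-\nu)c\,\delta(h)\delta(k).
\end{align*}
If $c=0$, then $\ell$ is the identity, $Q(x)=(3-\nu)x^2$ and $\cA=\RR$, contrary to assumption. So $c\neq0$. Substituting the last two formulas into $F$, we find that
\[
[\delta(hk)-\ell(h)\delta(k)-\ell(k)\delta(h)]\,\delta(l)
\]
is symmetric. Hence the bracket equals $c'\delta(h)\delta(k)$ for some real $c'$. These relations say that $h\mapsto\ell(h)+\delta(h)X$ is a ring homomorphism from $\RR$ to
\[
\mathcal B=\mathbb C[X]/\bigl(X^2-c'X+(2-\nu)c\bigr).
\]
Its image contains the rational span of a basis of $\mathcal B$. The functions $L$ and $B$ are induced by a linear and a bilinear form on $\mathcal B$. So the polynomial identity (4.15) holds for all $h,x\in\mathcal B$.

If $\zeta$ is a real root of $X^2-c'X+(2-\nu)c$, then $\ell+\zeta\delta$ is a unital ring endomorphism of $\RR$, hence the identity. As $\delta\neq0$, there cannot be two distinct real roots. So the roots are $\zeta$ and $\bar\zeta$, possibly equal. Take $h=X-\zeta$ and $x=X-\bar\zeta$ in (4.15). Since $hx=0$, we get $|\zeta^2+c|^2=0$. Therefore $|c|=|\zeta|^2=(2-\nu)c$.

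As $\nu\neq3$, this forces $\nu=1$, $c>0$ and $\zeta=\pm i\sqrt c$. Then $Q=2|\ell+\zeta\delta|^2$, so that $Q(zx)=\frac12Q(z)Q(x)$. Again $\cA=\RR$, a contradiction. Theorem 2 is proved.
\end{proof}

\section{The functional equation (1.2) on the unit interval}

We can now establish the main result.

\begin{theorem}
Let $g:I_0\to\RR$ satisfy \emph{(1.2)} for all $x,y\in I_0$, and assume \emph{(1.3)}. Then
\[
g=M+N\qquad\text{or}\qquad g=P_{D,\nu}+N,
\tag{5.1}
\]
where $M$ is a multiplicative function, $D\in\{0,2,4\}$, $\nu\in\RR$ and $N$ is a null function. Conversely, all functions \emph{(5.1)} satisfy \emph{(1.2)}.
\end{theorem}

\begin{proof}
We begin with the converse, which is clear for $M$. In terms of $w=x(1-x)$,
\begin{gather*}
e_0=2,\qquad e_1=1,\qquad e_2=1-2w,\qquad e_3=1-3w,\\
e_4=1-4w+2w^2,\qquad e_5=1-5w+5w^2 .
\end{gather*}
Also
\[
\psi_2=\tfrac16x-\tfrac12x^2+\tfrac13x^3,\qquad
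\psi_4=\tfrac1{15}x-\tfrac12x^2+\tfrac43x^3-\tfrac32x^4+\tfrac35x^5 .
\]
The operator $\Sigma$ sends $x^k$ to $e_k\otimes e_k$. Comparing coefficients, we find for $D=0,2,4$ that
\[
\psi_D(x)+\psi_D(1-x)=0,\qquad \Sigma\psi_D=(e_D-e_{D+1})\otimes(e_D-e_{D+1}).
\]
Hence $P_{D,\nu}$ satisfies (1.2), with $G$ given by (4.2).

Solutions with the same $G$ differ by a null function. So, for the direct assertion, it is enough to prove (4.1) or (4.2).

\medskip
Case 1. \emph{$g$ is recurrent on $I_0$.}

Extend $g$ to $\RR$ by Lemma 1. The difference of the two sides of (1.2) is then recurrent in each variable separately. By Lemma 1 it vanishes, first on $\RR\times I_0$ and then on $\RR^2$. Theorem 2 gives (4.1) or (4.2).

\medskip
Case 2. \emph{$g$ is not recurrent on $I_0$.}

By Theorem 1(ii), $G$ is not recurrent. In particular we can fix $z\in I_0$ with $G(z)\neq0$. By Theorem 1(i), for every $y\in I_0$ the function
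\[
x\mapsto G(z)[g(yx)+g((1-y)x)]-G(y)[g(zx)+g((1-z)x)]
\tag{5.2}
\]
is recurrent on $I_0$.

We first show that $g$ is not recurrent on any interval $(0,a)$. Otherwise there is a largest such $a$, and $a<1$. Put $b=\max(z,1-z)$ and take $y<\min(1-a,1-b)$. Then $y<b$, and (5.2) shows that $g((1-y)x)$ is recurrent for $0<x<\min(1,a/b)$. As $(1-y)\min(1,a/b)>a$, this contradicts the choice of $a$.

Consider the real group algebra of the multiplicative group $(0,\infty)$, with basis elements $\langle a\rangle$. The sums $\sum c_k\langle a_k\rangle$ for which $\sum c_kg(a_kx)$ is recurrent on some interval $(0,\varepsilon)$ form an ideal. We have just shown that this ideal is proper. Let $\KK\supset\RR$ be the residue field of a maximal ideal containing it, and let $M(a)\in\KK$ be the class of $\langle a\rangle$. By (5.2),
\[
M(y)+M(1-y)=\kappa\,G(y)\qquad(y\in I_0),
\]
where $\kappa=(M(z)+M(1-z))/G(z)$. Taking $y=1/2$ shows that $\kappa\neq0$.

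It follows that $\Sigma(g-\kappa^{-2}M)=0$. Let $\varphi:\KK\to\RR$ be any $\RR$-linear functional. By Theorem 1(ii) with $u=v=0$, the function $\varphi(g-\kappa^{-2}M)$ is recurrent. Adding its values at $x$ and $1-x$, we see that $\varphi(1-\kappa^{-1})\,G$ is recurrent. Since $G$ is not recurrent and $\varphi$ is arbitrary, $\kappa=1$. Lemma 4 now gives (4.1).
\end{proof}

\begin{remark}[the closed domain]
Let $g:I\to\RR$ satisfy (1.2) on $I_0^2$. The equation holds on $I^2$ if and only if $G(x)+2g(0)=G(0)G(x)$ for all $x\in I$. This leaves two possibilities. The first is $g(0)=0$, $g(1)=1$, which is admissible for every solution on $I_0$. The second is that $G$ is a constant $1+\nu$ on $I$ and $g$ agrees with the polynomial $P_{0,\nu}$ at $0$ and $1$. So Theorem 3 also gives the solutions on $I$ which satisfy (1.3).
\end{remark}

\begin{remark}
Condition (1.3) cannot be omitted, and a null function need not be additive. By Chevalley's extension theorem \cite{EP}, the field $\RR$ has a valuation ring $O\neq\RR$ which contains $\QQ$. Let $\mathfrak m$ be its maximal ideal and $\chi$ the indicator function of $O$. Take an additive $A:O\to\RR$ which vanishes on $\mathfrak m$. Put $g=A$ on $O$ and $g=0$ elsewhere. Then
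\[
G(x)=A(1)\chi(x),\qquad \Sigma g(x,y)=A(1)\chi(x)\chi(y).
\]
Indeed, if $x\notin O$, then $(1-x)/x$ is a unit of $O$. So for any $t$, the numbers $xt$ and $(1-x)t$ either both lie outside $O$, or both lie in $O$ and have sum $t\in\mathfrak m$. In either case $g(xt)+g((1-x)t)=0$.

If $A(1)=1$, we obtain a solution of (1.2) with $G=\chi$, which has neither of the forms (4.1), (4.2). Since $O$ contains the field $\QQ(\sqrt2)$, we may instead choose $A(1)=0$ and $A(\sqrt2)=1$. Then $g$ is a null function. It is not additive, because $\sqrt2-1$ is a sum of two elements of $I_0\setminus O$.
\end{remark}

\section{The functional equation (1.1) for $n=m=2$}

In terms of entropies, Theorem 3 takes the following form.

\begin{theorem}
Let $\alpha\neq1$ and $\lambda=2^{1-\alpha}-1$. Let $f:I_0\to\RR$ satisfy \emph{(1.1)} with $n=m=2$, for all distributions with positive components. Put $H(p)=f(p)+f(1-p)$ and assume $H(1/2)=1$. Then $H$ is one of the functions
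\begin{align*}
H(p)&=\lambda^{-1}\,[M(p)+M(1-p)-1],\tag{6.1}\\
H(p)&=1,\tag{6.2}\\
H(p)&=4p(1-p),\tag{6.3}\\
H(p)&=4p(1-p)+(12+10/\lambda)\,p(1-p)(1-2p)^2,\tag{6.4}
\end{align*}
where $M$ is a multiplicative function with $M(1/2)=2^{-\alpha}$. All of them occur, and $H$ determines $f$ up to a null function. If $H$ has the form \emph{(6.1)} and is bounded on a set of positive measure, then $M(p)=p^\alpha$.
\end{theorem}

\begin{proof}
The function $g(x)=x+\lambda f(x)$ satisfies (1.2), and $G(1/2)=1+\lambda\neq1$. So Theorem 3 applies. In the case (4.1), the normalization means $M(1/2)=2^{-\alpha}$. In the case (4.2), it means $\nu=2^D(1+\lambda)-1$, and $D=0,2,4$ give (6.2), (6.3), (6.4) respectively. The converse part of Theorem 3 shows that all these functions occur.

For the last assertion, note that $0<M<1+\lambda H$ on $I_0$. So the additive function $t\mapsto\log M(e^t)$ is bounded above on a set of positive measure, and is therefore linear.
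\end{proof}

The boundedness condition in Theorem 4 concerns only the entropy $H$; nothing is required of $f$. By Remark 1, the same list holds on $I_0$ for the equation on the closed domain. There $f(0)=f(1)=0$, except that (6.2) also admits $f(0)=(1+\lambda)/2$ and $f(1)=(1-\lambda)/2$.

\begin{remark}
The case $n=m=2$ of the equation of Nath and Singh \cite{NS} reduces to (1.2). With $K(y)=1+\lambda[k_1(y)+k_2(1-y)]$, that equation reads $\Sigma g(x,y)=G(x)K(y)$ on $I^2$. If $G=0$, then $g$ is a null function vanishing at $0$ and $1$, and $K$ is arbitrary. Otherwise the symmetry of $\Sigma g$ gives $K=cG$ with a constant $c$. If $c=0$, then $y=0$ gives $G=-2g(0)$, and $g(x)-g(0)(1-4x)$ is a null function. If $c\neq0$, then $cg$ satisfies (1.2). Its form is then given by Theorem 3 and Remark 1, provided that $k_1(r)+k_2(1-r)\neq0$ for some rational $r\in I_0$.
\end{remark}

\end{document}
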